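# A trichotomy for traversing labeled automata under a fixed LTL$_f$ constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study LTL$_f$ model checking on paths for a fixed formula. The input is a DFA whose states are labeled by sets of atomic propositions, where a proposition may hold in any number of states. The question is whether there is one word whose paths from all states satisfy the formula. We prove that for every formula, and more generally for every regular property of traces, this problem is in NL, NP-complete or PSPACE-complete. The same trichotomy holds when the word must also be synchronizing, and in both versions the case can be computed from the formula. Shortest solutions have polynomial length in the first two cases, and can have length $2^{n^{\Omega(1)}}$ for $n$-state DFAs in the third. One formula with two propositions is NP-complete in both versions, whereas every formula without the next operator gives a problem that is in NL or PSPACE-complete. The lower bounds hold over four input letters.

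## 1 Introduction

If the state of a device cannot be observed, a single sequence of commands has to work for every state the device might be in. For some goals this costs little. A synchronizing word, which sends all states to the same state, can be built by merging two states at a time. For other goals, progress made for one state undoes the progress made for another. This paper determines, for every regular goal, how hard it is to serve all states at once.

**Orienting parts under constraints.** A parts orienter brings objects that arrive in unknown orientations into a common one, and is classically modeled by a synchronizing word. Wolf [Wol20] added constraints on the order in which states are visited, for example that a box is never turned over after its lid has been opened. In such applications the requirement is short and stays the same, while the automaton is large and varies. The relevant complexity measure therefore treats the requirement as fixed.

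**LTL on finite traces.** Bertrand, Francon and Markey [BFM23] generalized these constraints to linear temporal logic on finite traces, LTL$_f$ [DV13]. Ryzhikov and Wolf [RW23] named the resulting problem *LTL$_f$ model checking on paths* and studied it with and without synchronization.

As in [BFM23], we let the input specify the states in which each proposition holds. In [RW23] the propositions are names of states, so each of our propositions corresponds to a disjunction of names. Our upper bounds apply in particular to fixed formulas over state names. Our lower bounds use general labelings. Without synchronization, a given set of possible initial states is also covered, by using a formula $\mathit{init}\to\phi$.

**Related work.** Synchronizability is in NL, and a synchronizing word can be found in polynomial time [Epp90]. Fernau et al. [FGH+19] began the classification of synchronization under a fixed regular constraint on the *input word*. Our constraint concerns the traces instead, and these differ from one starting state to another.

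We use ideas from the population games of Bertrand, Dewaskar, Genest, Gimbert and Godbole [BDG+19]. The accumulators and the even splitting of tokens in Section 6 are theirs, and the counting in Lemma 5.1 is a variant of their argument. Our reduction starts from DFA intersection [Koz77] and uses a restart letter and a test letter, as does the one in [RW23, Section 4.2].

**Existing results and our contributions.** Both versions of the problem are in PSPACE, and some particular fixed formulas make them PSPACE-complete [BFM23, RW23]. NP-completeness is known for two families in which the constraint is part of the input: formulas using only the next operator [BFM23], and one kind of constraint on last visits [RW23]. Ryzhikov and Wolf ask for tractable cases, and for general conditions under which the complexity drops below PSPACE. For fixed formulas on paths of labeled DFAs, we give a complete answer.

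**Theorem 1.1.** *Fix a regular language $L$ of traces, such as the set of models of an LTL$_f$ formula. Consider model checking of $L$ on paths of labeled DFAs, either with or without synchronization. One of the following holds.*

1. *The problem is in NL, and a solution, if there is one, can be computed in polynomial time.*
2. *The problem is NP-complete, and every solvable instance has a solution of polynomial length.*
3. *The problem is PSPACE-complete. For some $\varepsilon>0$ and infinitely many $n$, there is a solvable $n$-state instance whose solutions all have length at least $2^{n^\varepsilon}$.*

*The lower bounds hold over four input letters. An algorithm, given $L$ and the version, outputs a case that holds.*

The proof compares the problem with a relaxation, in which all states read a common prefix and each state may then finish with its own word. If the relaxation is solvable and the automaton is not, we extract an object called a *defence* (Section 3). Defences are the gadgets for our hardness proofs. A repeated *multiset* of behaviors along the prefix gives PSPACE-hardness, and such a repetition occurs within polynomially many steps (Section 4). A repeated *set* of behaviors gives NP-hardness, and occurs within constantly many steps (Section 5).

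Section 5 also gives an NP-complete fixed formula, and a dichotomy for formulas without the next operator. Section 6 makes the classification effective.

## 2 Main definitions

### 2.1 Model checking on paths

Fix a finite set $\Gamma$ of labels and a regular language $L\subseteq\Gamma^+$. For an LTL$_f$ formula over propositions $P$, take $\Gamma=2^P$ and let $L$ be its set of models.

A *labeled DFA* is a tuple $\mathcal A=(Q,\Sigma,\delta,\lambda)$ with a total transition function $\delta$ and a labeling $\lambda\colon Q\to\Gamma$. We write $n=|Q|$ and $q.w=\delta(q,w)$. The *trace* $\operatorname{tr}(q,w)$ is the sequence of the $|w|+1$ labels on the path that reads $w$ from $q$.

> **Paths$(L)$**
> **Input:** A labeled DFA $\mathcal A$.
> **Output:** Whether some word $w$ satisfies $\operatorname{tr}(q,w)\in L$ for all $q\in Q$.

We call this the *plain version*. The *synchronized version* also requires $|Q.w|=1$. A word meeting the requirements is a *solution*. We fix one of the two versions, and all notions below refer to it.

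Choose a morphism $h$ from $\Gamma^*$ to a finite monoid $M$, and a set $F\subseteq M$, such that $L=h^{-1}(F)$. We may assume that $h$ records the last letter of a word. The elements of $S=h(\Gamma^+)$ are called *statuses*, and the label $\lambda(s)$ of a status is the recorded letter. A *step* is a pair $(s,s\,h(\gamma))$ with $s\in S$ and $\gamma\in\Gamma$. For a walk $\pi$ in a vertex-labeled digraph, $\operatorname{val}(\pi)$ is the image under $h$ of its trace without the first letter. Put
$$\kappa=|\Gamma|\,2^{|M|},\qquad m=(\kappa|M|)!,\qquad K_N=m\big((N+1)^{|S|^2}+1\big),\qquad K=K_1 .$$
All congruences are modulo $m$.

A nonempty word $u$ is *viable* for $\mathcal A$ if every state $q$ has a word $v_q$, of length a positive multiple of $m$, such that $\operatorname{tr}(q,uv_q)\in L$. In the synchronized version we also require that $\mathcal A$ is synchronizing and that all states $q.uv_q$ equal one state $q^*$.

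### 2.2 Frames

A frame is a small digraph in which a single path can always satisfy $L$. Formally, a *frame* consists of a residue $\rho$, a $\Gamma$-labeled digraph $G$ with at most $\kappa$ vertices, and a set of *target* vertices. Every vertex must start a walk to a target whose trace is in $L$ and whose length is at least $m$ and congruent to $\rho$. In addition:

- In the synchronized version there is exactly one target, denoted $f$.
- In the plain version all vertices are targets, and $G$ has a distinguished subgraph $H$. The vertices of $H$ are statuses, carrying their own labels. Every edge of $G$ that starts in $H$ belongs to $H$. Every edge of $H$ is a step and lies on a cycle of $H$.

Let $v$ be a vertex and $g$ a status with the same label. A *completion* of $(v,g)$ is a walk $\pi$ from $v$ to a target, of length a positive multiple of $m$, such that $g\operatorname{val}(\pi)\in F$. The pair is *live* if it has a completion.

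**Lemma 2.1.** *Every frame has the following properties.*

*(a) There is a number $\ell$ such that every live pair has a completion of length exactly $\ell$.*

*(b) Every vertex $v_0$ starts an ultimately periodic walk $v_0v_1\cdots$, called its plan, such that $(v_\tau,h(\lambda(v_0)\cdots\lambda(v_\tau)))$ is live for all $\tau\equiv\rho$.*

*(c) In the plain version, the following holds for all sufficiently large $e$. If two walks in $H$ start at the same vertex and have lengths $k$ and $k+e$, then $H$ has a walk of length $e$ from the end of the first to the end of the second.*

*Proof.* A walk of length at least $m$ has two different prefixes of length at most $\kappa|M|$ with the same last vertex and the same value. The length of the loop between them divides $m$. By repeating this loop we can lengthen the walk by any multiple of $m$, keeping its ends and its value. This proves (a), as there are finitely many live pairs.

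For (b), take the walk required in the definition of a frame and repeat its loop forever. A prefix of length $\tau\equiv\rho$ is also a prefix of a much longer pumped copy of that walk. The rest of the copy is a completion.

For (c), both walks stay in one strongly connected component. Modulo its period, the cyclic classes of their ends differ by $e$. In a strongly connected digraph, walks of all sufficiently large lengths compatible with the cyclic classes exist. ∎

### 2.3 Defences

A *team* of $N\ge1$ tokens is a DFA whose states we call *positions*, and whose alphabet contains two distinguished letters $r$ (restart) and $a$ (advance). It has the following additional data.

- Each position $x$ assigns a status $\sigma_i(x)$ to each index $i\in\{1,\dots,N\}$.
- Each transition $x\to x'$ carries a permutation $\pi$ such that $(\sigma_i(x),\sigma_{\pi(i)}(x'))$ is a step for all $i$. The token with index $i$ makes this step and receives the index $\pi(i)$.
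- There is an initial position, whose statuses all lie in $h(\Gamma)$.
- Some positions are marked as *deep*.

Let $t\in\mathbb N\cup\{\infty\}$. A *defence of horizon $t$* is a frame together with a team satisfying three conditions.

**(D1)** Let $1\le\tau\le t$ and $\tau\equiv\rho$. Let $s_0,\dots,s_\tau$ be the statuses of any token while $ra^{\tau-1}$ is read from any position $x$, and put $g=h(\lambda(s_0)\cdots\lambda(s_\tau))$. Then $(v,g)$ is live for some $v$. In the plain version, if $x$ is deep, then $s_\tau$ is a vertex of $H$ and can serve as $v$.

**(D2)** A deep position is reachable from every position.

**(D3, plain)** Every position has a status outside $F$. Every transition from a deep position leads to a deep position and moves all tokens along edges of $H$.

**(D3, synchronized)** At a deep position all statuses have the label $\lambda(f)$. Moreover, for every walk $\pi$ in $G$ from $f$, some status $s$ of this position has $s\operatorname{val}(\pi)\notin F$.

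Informally, for $t$ steps after any restart each token behaves as if it were about to satisfy $L$, and yet the tokens never succeed together. The *delay* of a defence is the largest distance from a position to the set of deep positions. A defence of horizon $t$ also has every smaller horizon.

The three cases of Theorem 1.1 will be as follows.

1. There is no defence of horizon $K$.
2. There is a defence of horizon $K$, but none of horizon $\infty$.
3. There is a defence of horizon $\infty$.

## 3 Upper bounds

The problem is always in PSPACE [BFM23, RW23]. One guesses a solution $w$ letter by letter, storing $q.w$ and $h(\operatorname{tr}(q,w))$ for each $q$. Our better bounds come from viable words.

**Lemma 3.1.** *For $k\ge1$, every solution of length at least $k+2m$ has a viable prefix with length in $[k,k+m)$. Viability of a given word can be checked in NL.*

*Proof.* Take the prefix whose length is in this interval and congruent to the length of the solution. The remaining suffix serves as every $v_q$.

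To check viability, guess the words $v_q$ one after another. It suffices to store a state, an element of $M$ and a length modulo $m$. In the synchronized version, first guess $q^*$ and check that every pair of states can be merged. ∎

The next lemma tries to turn a viable word into a solution. The search identifies words that produce the same multiset of statuses. If it fails, the explored graph is a defence.

**Lemma 3.2.** *There is a polynomial-time algorithm that takes $\mathcal A$ and a viable word $u$ of length $t$, and either outputs a solution of length polynomial in $n$ and $t$, or fails. If it fails, there is a defence of horizon $t$ with $n$ tokens.*

*Proof.* We first construct a frame with $\rho\equiv t$.

In the plain version, let $\Pi$ be the automaton on the pairs $(q,s)\in Q\times S$ with $\lambda(q)=\lambda(s)$, in which a letter $b$ sends $(q,s)$ to $(q.b,\,s\,h(\lambda(q.b)))$. A *sink component* is a strongly connected component that no transition leaves. Let $H$ be the projection to $S$ of all vertices and edges of the sink components of $\Pi$. Let $G$ be the disjoint union of $H$ and the complete digraph with loops on $\lambda(Q)$. Call a word $w$ *settled* if $(q.w,h(\operatorname{tr}(q,w)))$ lies in a sink component for every $q$.

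In the synchronized version, let $V_q\subseteq M$ be the set of values of the paths starting at $q$. Let $G$ be the image of $\mathcal A$ under the map $q\mapsto(\lambda(q),V_q)$, and let $f$ be the image of $q^*$. We have $1\in V_q$ and $h(\lambda(q.b))V_{q.b}\subseteq V_q$. Hence, by induction on length, every walk in $G$ from a vertex $(\gamma,V)$ has its value in $V$. Call $w$ *settled* if $Q.w=\{q^*\}$.

In both versions $G$ has at most $\kappa$ vertices, and the images of the paths that read $uv_q$ from $q$ show that it is a frame.

We can compute in polynomial time a nonempty word $z$ such that $wz$ is settled for every $w$. In the plain version, send the states of $\Pi$ into sink components one after another. In the synchronized version, follow a synchronizing word by a path to $q^*$.

*The search.* The *profile* of $w$ consists of the multiset $\{h(\operatorname{tr}(q,w)):q\in Q\}$ and a bit telling whether $w$ is settled. There are at most $2(n+1)^{|S|}$ profiles. Start with the set $W$ containing only the empty word. A *candidate* is a word $wy$ where $w\in W$ and $y$ is a prefix of $u$ or of $z$. While the profile of some candidate does not occur in $W$, add that candidate to $W$.

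Then test whether any candidate is a solution. In the synchronized version, also test the words $w'y_g$ for all settled candidates $w'$ and all $g\in V_{q^*}$, where $y_g$ is a shortest word whose path from $q^*$ has value $g$. All these words have polynomial length. Fail if none is a solution.

*The defence.* Suppose the search fails. Index the tokens by $Q$. The positions are the formal triples $(w,y,j)$ with $w\in W$, $y\in\{u,z\}$ and $0\le j\le|y|$. Such a triple represents the candidate consisting of $w$ and the first $j$ letters of $y$. It has the statuses produced by this candidate, and is deep if the candidate is settled. The initial position represents the empty word.

For a given position, let $w'\in W$ have the same profile, and fix a permutation matching the statuses of the position with those produced by $w'$. The team has three letters.

- The letter $r$ leads to $(w',u,1)$.
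- The letter $a$ leads from $(w,u,j)$ to $(w,u,j+1)$ if $j<t$, and otherwise acts as $r$.
- The letter $d$ leads from $(w,z,j)$ to $(w,z,j+1)$ if $j<|z|$, and from every other position to $(w',z,1)$.

Transitions that increment $j$ carry the identity. The others carry the matching permutation.

Condition (D2) follows by repeating $d$. Condition (D3) follows from the failed tests and the construction of $G$. For (D1), a token reading $ra^{\tau-1}$ shows the labels of a path of $\mathcal A$ that reads the first $\tau$ letters of $u$ from some state $q$. The rest of the path reading $uv_q$ projects to a completion in $G$. In the plain version, if the starting position is deep, the whole path lifts to a sink component of $\Pi$, and so gives the required completion in $H$. ∎

**Theorem 3.3.** *If there is no defence of horizon $K$, then the problem is in NL, and solutions can be computed in polynomial time.*

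*Proof.* By Lemmas 3.1 and 3.2, an instance is solvable if and only if it has a solution shorter than $K+2m$ or a viable word with length in $[K,K+m)$. These bounds are constants. Given such a viable word, Lemma 3.2 produces a solution. ∎

## 4 PSPACE-complete constraints

### 4.1 A reduction from any defence

We reduce from the following problem, which is PSPACE-complete [Koz77].

> **Finite Automata Intersection**
> **Input:** DFA acceptors $\mathcal A_1,\dots,\mathcal A_k$ over $\{0,1\}$.
> **Output:** Whether they accept a common word.

The idea is to let each path imitate a token of the defence until it is shown an accepted word, and then let it complete its trace. The difficulty is that every state is a starting state. Thus no state can be a dead end, and the input may try again and again, satisfying different acceptors each time. We overcome this by letting each path simulate *two* acceptors. For any input, it will suffice to defeat the first attempt and the last one.

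**Proposition 4.1.** *Fix a frame, a team alphabet and a bound $D$ on the delay. There is a constant $e$ with the following property. Suppose we are given such a defence of horizon $t$, and acceptors $\mathcal A_1,\dots,\mathcal A_k$ such that $m(|y|+2)+e\le t$ for every word $y$ accepted by at least one of them. Then we can construct in polynomial time a labeled DFA $\mathcal B$ over four letters such that:*

*(i) if the acceptors accept a common word, then $\mathcal B$ has a solution;*

*(ii) if $\mathcal B$ has a solution $w$, then the acceptors accept a common word of length at most $|w|$.*

*Proof.* Take $\ell$ from Lemma 2.1(a). Let $e>D$ be a multiple of $m$, large enough for Lemma 2.1(c) in the plain version. The alphabet of $\mathcal B$ is $\{r,0,1,\#\}$.

*Rounds.* Each letter $r$ cancels whatever was in progress and starts a new *round*, in which it occupies time 1. The *check* of a round is its first $\#$ at a time congruent to $\rho$. The *claim* is the sequence of zeros and ones in the round before the check. If the round lasts for $e$ letters after the check, it *commits* on the last of them. After $\ell$ more letters it is finished.

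A clock with constantly many values tracks these stages. It is idle before the first round and after a round has finished. Before the check, each time congruent to $\rho$, except possibly time 1, holds a letter of the claim. So a round with claim $y$ can only commit at a time
$$\tau\equiv\rho,\qquad \tau\le m(|y|+2)+e. \tag{1}$$

*States.* We describe $\mathcal B$ through the behavior of an *agent* moving in it. Its state consists of:

- the clock;
- a pair $(i,j)$ and states of $\mathcal A_i$ and $\mathcal A_j$, which are restarted by $r$ and read the claim;
- a *role*, that is, a position of the team and an index;
- the image $g$ under $h$ of its own trace, starting with the label it had just before the last $r$;
- a flag, *attached* or *free*, and for a free agent a vertex $v$ of $G$;
- what remains of any word or walk it is following.

An attached agent has the label of the status of its role. A free agent has the label of $v$. The check is *passed* if both simulated acceptors accept the claim, and is *failed* otherwise.

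*Transitions.* All choices in the following rules are fixed in advance.

1. The role makes one transition per input letter. On $r$ it reads $r$. After a failed check it reads a shortest word leading to a deep position. At all other times it reads $a$.
2. On $r$, a free agent starts to follow the plan of its vertex. A free agent with no walk to follow takes a fixed outgoing edge.
3. When a round with a passed check commits, an attached agent becomes free at a vertex $v$ with $(v,g)$ live, if one exists. In the plain version it chooses its own status, as a vertex of $H$, whenever possible. Then every free agent that passed the check and has $(v,g)$ live follows a completion of length $\ell$.
4. (Plain version.) At a failed check, a free agent computes the status that its role will have at the commit. If $H$ has a walk of length $e$ from $v$ to that status, the agent follows it and becomes attached at the commit.
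5. (Synchronized version.) After a failed check, an attached agent becomes free at $f$ as soon as its position is deep. Free agents store neither a pair nor a role, and pass every check. An agent that has just been freed by this rule, or has just ended a completion, forgets everything except the clock and its vertex, and ignores rule 3 until the next $r$.

Plans are ultimately periodic, and all other stored words and walks have bounded length. Hence $\mathcal B$ can be constructed in polynomial time.

*Proof of (i).* Let $y$ be a common word. Take $w=ry\#\cdots\#$, with exactly $e+\ell$ letters after the check. Whatever its starting state, an agent passes this check. By (1), the commit happens within the horizon. At the commit an attached agent finds a live pair by (D1), and a free agent has one by Lemma 2.1(b). The completion then puts its trace in $L$. In the synchronized version all agents end free at $f$, with the same clock and no other data. So $w$ is a solution.

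*Proof of (ii).* Let $w$ be a word in which every claim is rejected by some acceptor. We show that $w$ is not a solution.

The *squad* $(i,j)$ consists of the $N$ agents that start attached at the initial position, one for each index, with the pair $(i,j)$ and an idle clock. As long as they have roles, they share a position and occupy all its indices. Until an agent first becomes free, the status of its role is the image under $h$ of its whole trace.

Consider the synchronized version. Free agents stay free, so if $w$ is synchronizing, all squads must become free. Look at the first moment when some squad does. This cannot happen by rule 3. Indeed, some other squad failed the check of that round, and since $D<e$, it would have been freed earlier by rule 5.

So a squad becomes free by rule 5, at a deep position. From then on its agents are in the same state of $\mathcal B$, and follow a common walk in $G$ from $f$. By (D3), the whole trace of one of them is not in $L$.

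Now consider the plain version. If no round commits, every squad stays attached, and (D3) gives a trace outside $L$. Otherwise choose $i$ and $j$ so that $\mathcal A_i$ rejects the claim of the first committing round and $\mathcal A_j$ rejects the claim of the last one. Consider the squad $(i,j)$.

At the first commit its agents are attached and their position is deep. From then on the position stays deep, and the roles move along edges of $H$. We claim that the image under $h$ of each agent's whole trace also moves along edges of $H$. Moreover, it equals the status of the role while the agent is attached, and equals $v$ while the agent is free.

The moves of attached agents preserve this claim by (D3). The moves of free agents preserve it because edges starting in $H$ belong to $H$ and are steps. Becoming attached preserves it by rule 4. Finally, an agent is freed only after a passed check, and hence within the horizon by (1). That round started at a deep position, so by (D1) the agent is freed at its own status in $H$. This proves the claim.

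The squad fails the check of the last committing round. If one of its agents is free at this check, then the agent and its role have followed two walks in $H$ from the same vertex since the first commit. By Lemma 2.1(c), the walk required by rule 4 exists. Thus the whole squad is attached at the last commit, and stays attached to the end of $w$. By (D3), one of its traces is not in $L$. ∎

### 4.2 Extending the horizon

We first introduce notation that is also used in Section 5. Take a defence of finite horizon $t_0$. By recording the accumulated permutation in the position, we may assume that all its transitions carry the identity.

For a position $x$, put $x[0]=x$, and let $x[\tau]$ be the position reached by $ra^{\tau-1}$. The *key* of token $i$ at time $\tau$ is the pair $(\sigma_i(x),g)$, where $g$ is the image under $h$ of its labels at times $1,\dots,\tau$. The key determines the current status $\sigma_i(x)g$. It also determines whether the requirement of (D1) for $x$ holds for this token at this time.

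Suppose that the sets of keys coincide at times $1\le\tau_1<\tau_2\le t_0$, both congruent to $\rho$. These times may depend on $x$. Let $\bar0,\bar1,\bar2,\dots$ be the sequence
$$0,1,\dots,\tau_2-1,\ \tau_1,\dots,\tau_2-1,\ \tau_1,\dots$$
Then $\bar\tau\equiv\tau$. A *route* from $x$ is a sequence of keys $y_0,y_1,\dots$ such that $y_\tau$ and $y_{\tau+1}$ are the keys of one token at times $\bar\tau$ and $\bar\tau+1$. This token may depend on $\tau$. Since $y_\tau$ is always a key that occurs at time $\bar\tau$, we have the following.

> **(R)** A new token that follows a route makes only steps that old tokens make while reading $ra^{t_0-1}$ from $x$. It satisfies the requirement of (D1) for $x$ at every positive time $\tau\equiv\rho$ on the route.

Both of our constructions keep the frame and all old letters. They add letters $r'$ and $a'$, which become the distinguished ones.

**Lemma 4.2.** *If there is a defence with $N$ tokens and horizon $K_N$, then there is a defence of horizon $\infty$.*

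*Proof.* At positive times, the multiset of keys takes at most $(N+1)^{|S|^2}$ values. So for each $x$ we can choose $\tau_1$ and $\tau_2$ at which even the multisets coincide.

Add positions $(x,\tau)$ for $1\le\tau<\tau_2$. The position $(x,\tau)$ *stands for* $x[\tau]$ and has its statuses. An old position stands for itself. At a position standing for $y$, an old letter acts as it does on $y$, and $r'$ leads to $(y,1)$.

The letter $a'$ acts as $a$ on old positions, and leads from $(x,\tau)$ to $(x,\tau+1)$ if $\tau+1<\tau_2$. From $(x,\tau_2-1)$ it leads to $(x,\tau_1)$, with a permutation matching the keys at time $\tau_2$ to those at time $\tau_1$. The deep positions are the old ones and, in the plain version, also the pairs $(x,\tau)$ with $x$ deep.

Under $r'a'a'\cdots$ every token follows an infinite route, so (R) gives (D1). Conditions (D2) and (D3) are inherited from the old team. ∎

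**Theorem 4.3.** *If there is a defence of horizon $\infty$, then case 3 of Theorem 1.1 holds. Otherwise the problem is in NP, and solvable instances have solutions of polynomial length.*

*Proof.* With a fixed defence of horizon $\infty$, Proposition 4.1 is a reduction from Finite Automata Intersection. For the bound on length, let $\mathcal A_i$ accept the nonempty words whose length is divisible by the $i$th prime, for $i\le k$. Then $\mathcal B$ is solvable and has size polynomial in $k$, while its solutions have length at least $2^k$.

Suppose there is no such defence. By Lemma 4.2, there is no defence with $n$ tokens and horizon $K_n$. By Lemma 3.1, a solvable instance has a solution shorter than $K_n+2m$ or a viable word with length in $[K_n,K_n+m)$. In the latter case Lemma 3.2 gives a solution of polynomial length. Such a solution can be guessed and verified. ∎

## 5 NP-complete constraints

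If only the *set* of keys repeats, each pass through the loop may use up tokens, and we cannot repeat it forever. We show that polynomially many tokens suffice to keep it running for $t$ steps, however often it is restarted. After each restart, the new tokens are divided according to a guess of when they will next be interrupted. An invariant ensures that the supply never runs out.

**Lemma 5.1.** *Suppose there is a defence of horizon $K$. Then for every $t\geq1$, a defence of horizon $t$ can be constructed in time polynomial in $t$. Its frame, its alphabet and a bound on its delay do not depend on $t$.*

*Proof.* Let the given defence have $N$ tokens. At positive times the set of keys takes at most $2^{|S|^2}$ values, so suitable $\tau_1,\tau_2$ exist for every position $x$.

The sets of keys at times $\bar\tau+1$ and $\overline{\tau+1}$ coincide. Hence any key at time $\bar\tau$ can be extended forwards and backwards to a route. For each token $i$ and each $\tau\in\{1,\dots,t\}$, fix a route $\omega_{i,\tau}$ of $t$ steps whose $\tau$th key is the key of $i$ at time $\bar\tau$. All keys on this route have first component $\sigma_i(x)$.

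Put $R=2Nt$. The new team has $NR^N$ tokens, which we call *members*. An *allocation* is a vector $\mu\in\mathbb N^N$ with sum $NR^N$ such that
$$\mu(J):=\sum_{i\in J}\mu_i\ \ge\ R^{|J|}\qquad\text{for every nonempty }J\subseteq\{1,\dots,N\}. \tag{2}$$
For each old position $x$ and each allocation $\mu$, we create a position $(x,\mu)$. There, the first $\mu_1$ members *shadow* token 1, the next $\mu_2$ shadow token 2, and so on. A member has the status of the token it shadows. By (2), every token is shadowed. Old letters act on $x$ and preserve $\mu$. The initial position consists of the old initial position and $(R^N,\dots,R^N)$.

Consider a restart at $(x,\mu)$. Group the old tokens into *classes* according to their status at $x$. For each class $C$, distribute the $\mu(C)$ members shadowing it as evenly as possible among the pairs $(i,\tau)\in C\times\{1,\dots,t\}$. Members assigned to $(i,\tau)$ follow $\omega_{i,\tau}$. Since $\mu(C)\ge R$, each pair receives at least
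$$\lfloor\mu(C)/(Nt)\rfloor\ge\mu(C)/R$$
members. Let $(x,\mu,\tau)$ be a new position describing the members after $\tau$ steps, for $1\le\tau\le t$.

At this position, let the members assigned to $(i,\tau)$ shadow $i$. Let every other member shadow some token whose key at time $\bar\tau$ equals its own. Every member stays within its class, since a key includes the status at $x$. Let $\nu$ count the members now shadowing each token.

We claim that $\nu$ is an allocation. For a nonempty $J$, let $J^+$ be the union of the classes meeting $J$. If $J=J^+$, then $\nu(J)=\mu(J)$. Otherwise, by choosing one token of $J$ in each of these classes, we obtain
$$\nu(J)\ge\mu(J^+)/R\ge R^{|J^+|-1}\ge R^{|J|}.$$
This proves the claim. Up to renumbering the members, $(x,\mu,\tau)$ thus has the statuses of the position $(x[\bar\tau],\nu)$, and we say that it stands for that position. A position $(x,\mu)$ stands for itself.

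At a position standing for $(y,\nu)$, old letters act as on $(y,\nu)$, and $r'$ leads to $(y,\nu,1)$. These transitions carry the renumbering as their permutation. The letter $a'$ leads from $(x,\mu,\tau)$ to $(x,\mu,\tau+1)$ with the identity if $\tau<t$, and acts as $a$ everywhere else. For deep $x$, declare $(x,\mu)$ deep, and in the plain version also all $(x,\mu,\tau)$.

Condition (D1) follows from (R). Every new position has exactly the set of statuses of the underlying old position, and together with (R) this gives (D3). Condition (D2) holds, and the delay grows by at most one. Finally, $N$ is a constant, so the numbers of members, allocations and positions are polynomial in $t$. ∎

**Theorem 5.2.** *If there is a defence of horizon $K$, then the problem is NP-hard, even over four letters.*

*Proof.* Take a CNF formula with $c$ variables. For each clause, construct an acceptor for the words in $\{0,1\}^c$ that satisfy it. Apply Lemma 5.1 with $t=m(c+2)+e$, and then Proposition 4.1. The constant $e$ does not depend on $t$. ∎

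Theorems 3.3, 4.3 and 5.2 establish the trichotomy. Its middle case is not empty.

**Proposition 5.3.** *Both versions of the problem are NP-complete for the formula*
$$\chi=\mathrm X\Big(\alpha\wedge\mathrm{XF}\alpha\wedge\neg\big((\neg\beta\wedge\neg\mathrm X\alpha)\ \mathrm U\ (\beta\wedge\mathrm X\alpha)\big)\Big).$$

*Proof.* Number the letters of a trace from 0. The formula requires $\alpha$ at time 1 and at some later time. If $k+1$ is the first such later time, call $k$ the *gap*. The last conjunct says that the gap is not the first positive time at which $\beta$ holds. Every extension of a model of $\chi$ is a model.

Let $w$ be a solution longer than $n+1$. Some $k\in\{1,\dots,n+1\}$ is not the first positive time of $\beta$ on any of its $n$ paths. Take the first $k$ letters of $w$, followed by the first letter of $w$ again. That letter sends every state to a state satisfying $\alpha$, so every path now has gap at most $k$. A gap below $k$ is acceptable because $w$ is a solution, and the gap $k$ is acceptable by the choice of $k$. Appending a shortest synchronizing word if required gives a solution of polynomial length. So the problem is in NP.

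For hardness, take states $(i,j)$ with $1\le i,j\le K+1$, and a state $o$ fixed by all letters. A letter $b$ sends $(i,j)$ to $(i,1)$. A letter $c$ increments $j$, and sends $(i,K+1)$ to $o$. Let $\alpha$ hold at $o$ and where $j=1$. Let $\beta$ hold where $i=j$.

A solution must start with $b$. All paths not starting at $o$ then have the same gap $k\le K+1$, and the path from $(k,1)$ violates $\chi$. So there is no solution.

However, the automaton is synchronizing, and $bc^{K-1}$ is viable. Continue it with $cb$ for starting states with $i=K$, and with $b$ for all others. Then append enough letters $c$ to reach $o$ and adjust the length. Lemma 3.2 gives a defence of horizon $K$, and Theorem 5.2 applies. ∎

The next operator plays a real role in this example. Call $L$ *stutter-invariant* if doubling a letter of a trace never affects membership. This holds for all LTL$_f$ formulas without $\mathrm X$. Call $\mathcal A$ *separately solvable* if each state $q$ has a word $v_q$ with $\operatorname{tr}(q,v_q)\in L$. In the synchronized version, also require that $\mathcal A$ is synchronizing and that all $q.v_q$ coincide.

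**Corollary 5.4.** *Let $L$ be stutter-invariant. If every separately solvable DFA has a solution, then the problem is in NL. Otherwise it is PSPACE-complete.*

*Proof.* Separate solvability is necessary for having a solution, and is in NL as in Lemma 3.1. Suppose that $\mathcal A$ is separately solvable and has no solution. Add a letter $b$ acting as the identity. By stutter-invariance there is still no solution, and $b^{K_n}$ is viable, since the words $v_q$ can be padded with $b$. Apply Lemma 3.2, Lemma 4.2 and Theorem 4.3. ∎

## 6 Computing the classification

It remains to decide whether defences of horizons $K$ and $\infty$ exist. Their definition does not bound the number of tokens. We eliminate this number by adapting the capacity game of [BDG+19, Section 3].

**Proposition 6.1.** *Given $h$, $F$, the version and $t\in\mathbb N\cup\{\infty\}$, it is decidable whether there is a defence of horizon $t$.*

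*Proof.* There are finitely many frames up to isomorphism. Being a frame and being a live pair are reachability questions in finite graphs. So we may fix a frame.

A *record* is a pair $(s,g)\in S^2$, describing the status of a token and its trace since the last restart. For $b\in\{r,a,d\}$, a *$b$-move* leads from $(s,g)$ to $(s\,h(\gamma),g')$ for some $\gamma\in\Gamma$. Here $g'=h(\lambda(s)\gamma)$ if $b=r$, and $g'=g\,h(\gamma)$ otherwise.

Consider the following game. Defender chooses a nonempty set $Z_0$ of records $(s,s)$ with $s\in h(\Gamma)$. In turn $j$, Attacker chooses a letter $b$, and Defender chooses a set $E_j$ of $b$-moves whose set of sources is $Z_j$. Their ends form $Z_{j+1}$. Defender marks each set $Z_j$ as deep or not when it is created.

An *accumulator* is a sequence of sets $Y_j\subseteq Z_j$ such that every move of $E_j$ from $Y_j$ ends in $Y_{j+1}$. A turn $j$ is an *entry* if some move of $E_j$ leads from $Z_j\setminus Y_j$ into $Y_{j+1}$. Defender wins a play if:

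1. it respects (D1) and (D3), with the sets $Z_j$ as positions and the records in place of tokens;
2. if Attacker eventually plays only $d$, then infinitely many $Z_j$ are deep;
3. every accumulator has finitely many entries.

These conditions are $\omega$-regular. For the last one, a Büchi automaton can guess a violating accumulator. By the Büchi–Landweber theorem [BL69], the winner of a game on a finite arena with an $\omega$-regular winning condition is computable, and has a finite-memory winning strategy. We show that Defender wins if and only if a defence exists.

In one direction, given a defence, Defender reports the moves of its tokens. She interprets $d$ as the first letter of a shortest nonempty word leading to a deep position. This ensures conditions 1 and 2. The number of tokens with records in $Y_j$ never decreases, and it increases at each entry. This gives condition 3.

In the other direction, take a winning strategy with $c$ memory states, where the memory includes $Z_j$ and its mark. In plays following this strategy, an accumulator has at most $B=c\,2^{|S|^2}$ entries. Otherwise two entries would have the same memory state and the same set $Y_j$. By repeating the letters between them, Attacker would violate condition 3.

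Put $R=2|S|^2$ and place $R^{B+1}$ tokens on each record of $Z_0$. In every turn, divide the tokens on each record as evenly as possible among its chosen moves. We show by induction on $j$ that each record $y\in Z_j$ holds at least $R$ tokens.

For $i\le j$, let $U_i\subseteq Z_i$ consist of the records from which the chosen moves lead to $y$. The sets $Z_i\setminus U_i$, continued by $Z_i$ for $i>j$, form an accumulator. If $i<j$ is not an entry, all tokens in $U_i$ move to $U_{i+1}$. If it is an entry, at least a fraction $1/R$ of them do, because each record of $U_i$ holds at least $R$ tokens and has at most $R/2$ moves. Hence $y$ holds at least $R^{B+1}/R^B=R$ tokens.

Thus the tokens always occupy exactly $Z_j$. Take as positions the reachable pairs consisting of a memory state and the tuple of records of all tokens. This is a finite team. Condition 1 gives (D1) and (D3), and condition 2 gives (D2). ∎

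The morphism $h$ is computable from an automaton or an LTL$_f$ formula for $L$. Applying Proposition 6.1 with $t=K$ and $t=\infty$ completes the proof of Theorem 1.1.

## 7 Conclusions and open problems

We classified model checking on paths of labeled DFAs for every fixed regular property, with and without synchronization. If a common prefix of bounded length always suffices before the states can be treated separately, the problem is in NL. Otherwise it is NP-hard. If even a prefix of polynomial length does not always suffice, it is PSPACE-complete.

Our reduction gives the same label to many states, and does not in general produce strongly connected automata. We therefore do not obtain a classification for fixed formulas over state names, or for strongly connected DFAs. Alphabets with two or three letters also need a separate treatment, since encoding a letter by a word changes the traces.

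Finally, the procedure of Section 6 is very expensive. It would be useful to determine the complexity of classifying a given formula, and to find syntactic fragments of LTL$_f$ that capture the three cases.
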